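# A sharp limit for fast iterative regularization with prescribed shifts

Claude

*Autonomous unpublished manuscript*

**Abstract** Bechouat recently accelerated nonstationary iterated Tikhonov regularization (NSIT) with parameters $q^n$ by an additional factor, and asked whether another factor could do better. We determine how far this can go when $\|A\|\le1$ and the shifts of the linear systems are prescribed, that is, independent of the data and the noise level. Our main result is a lower bound for operators with $\sigma(A^*A)=[0,1]$. Take any sequence of complex shifts, and allow as many solves as NSIT needs and proportionally many operator products. Then, at arbitrarily small noise levels, even the best element of the resulting rational Krylov space improves the worst-case error of NSIT by at most a constant factor. This holds for general monotone source conditions, with a constant independent of the source condition. We also give a factor that needs at most three quarters of Bechouat's iterations, plus a constant, and keeps the order of the error bound on every source set. By the lower bound, no method of the above kind achieves this with a smaller fraction of the solves.

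**Keywords** Ill-posed problems · Iterated Tikhonov regularization · Lower bounds · Saturation · Rational Krylov spaces

**Mathematics Subject Classification** 65J20 · 47A52 · 41A20

## 1 Introduction

Let $A:X\to Y$ be a linear operator between separable Hilbert spaces with $\|A\|\le1$, and put $T=A^*A$. We want to recover $\widehat x$ from

$$y^\delta=A\widehat x+\eta,\qquad \|\eta\|\le\delta. \tag{1.1}$$

If the range of $A$ is not closed, this problem is ill-posed and must be regularized [2]. Many iterative methods have the form

$$x_0^\delta=0,\qquad x_n^\delta=x_{n-1}^\delta+F_n(y^\delta-Ax_{n-1}^\delta). \tag{1.2}$$

The NSIT method, analysed by Hanke and Groetsch [3], uses $F_n=(T+\alpha_nI)^{-1}A^*$. Bechouat's fast variant (FNSIT) [1] adds the factor $\alpha_n(T+\alpha_nI)^{-1}(T+\alpha_n^2I)^{-1}A^*$. As in [1, Algorithm 4.1], we take $\alpha_n=q^n$ with $0<q<1$ and stop by the discrepancy principle

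$$n^*=\min\{n\ge0:\ \|y^\delta-Ax_n^\delta\|\le\tau\delta\},\qquad\tau>1. \tag{1.3}$$

FNSIT is order optimal under Hölder source conditions, and in the experiments of [1] it needs about half as many steps as NSIT. That paper closes by asking for another additional factor that gives fewer iterations, smaller errors and cheaper steps.

Hölder rates alone cannot settle this question, since replacing $q$ by a power of $q$ preserves them and shortens the iteration at will. The price of speed shows in the constants and under stronger smoothness. We therefore use general source conditions, as in [4]. A *source function* is a nondecreasing $\varphi:[0,1]\to[0,\infty)$ that is positive at $1/2$ and continuous at $1$. Its source set is

$$M_\varphi=\{\varphi(T)u:\ \|u\|\le1\}.$$

A pair $(\widehat x,y^\delta)$ is *admissible* if $\widehat x\in M_\varphi$ and (1.1) holds. For lower bounds we assume

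$$\sigma(T)=[0,1]. \tag{S}$$

For example, normalized Gaussian blur on $L^2(\mathbb R^2)$ satisfies (S).

Upper bounds are known for many relatives of NSIT, including Hilbert scale, fractional and relaxed versions [5–7]. Kindermann and Zellinger [8] combine Tikhonov solutions nonlinearly in rational Krylov spaces, and Kindermann [9] proves optimal Hölder rates for these methods when the shifts are large enough. Among lower bounds, saturation theorems [10, 11] limit the accuracy of a given filter family, and Nemirovsky's bounds [12] count operator products. The closest tool is the Zolotarev problem for rational functions of given degree [13]. Nested shift sequences that attain its rate on a fixed condenser are known [14]. In our problem the condenser degenerates as $\delta\to0$, and a bound in terms of the degree alone cannot give our result (Remark 6.5). We know of no earlier sharp comparison of cost and accuracy over all prescribed shift sequences and general source conditions.

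We prove the following.

1. Under (S), geometric NSIT is optimal for its cost. Consider any method with prescribed shifts that uses as many solves as NSIT and proportionally many products with $T$. On every source set, along a sequence $\delta\to0$, its worst-case error is at least a fixed multiple of that of NSIT. The shifts may be complex, and the vectors may be combined with data-dependent coefficients (Theorem 5.4).
2. A factor with one repeated shift needs at most $3/4$ of the FNSIT iterations, plus a constant, and keeps the order of the error bound on every source set (Theorem 4.3). Under (S), no method of the above kind does so with a smaller fraction of the solves (Corollary 6.4).
3. Under (S), speed forces saturation. Consider a linear iteration with boundedly many prescribed solves and products per step, whose exact-data error decays geometrically on one Hölder set. Its error constants grow at least exponentially with the Hölder index, and it is not order optimal when $\varphi(\lambda)=o(\varphi(2\lambda))$ (Examples 6.1 and 6.2).
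4. For all data, the FNSIT stopping index lies between $1/2$ and $3/5$ of the NSIT index, both rounded up. Both fractions are sharp (Theorem 4.2).

Section 2 introduces the new factor and the competing methods. Section 3 gives two-sided error estimates, and Sect. 4 treats the rule (1.3). The lower bound is proved in Sect. 5 and evaluated on examples in Sect. 6.

Throughout, $h=\ln(1/q)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$, $\tau$ and the parameter $\kappa$ introduced below. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 2 A faster iteration method

We define the double-shift scheme (DNSIT) by (1.2) with

$$F_n=(T+\alpha_n^{8/3}I)^{-1}A^*+\alpha_n^{8/3}(T+\alpha_n^{8/3}I)^{-2}A^*. \tag{2.1}$$

Like a FNSIT step, a DNSIT step takes two solves, but they share one factorization. Repeating a Tikhonov step is a classical device. What matters here is the exponent $8/3$.

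Put

$$\Pi_n(\lambda;Q)=\prod_{j=1}^n(1+\lambda Q^{-j})^{-1}.$$

Multiplying the operators $I-F_jA$ gives, for each of the three schemes,

$$x_n^\delta=g_n(T)A^*y^\delta,\qquad y^\delta-Ax_n^\delta=f_n(AA^*)y^\delta,\qquad f_n=1-\lambda g_n. \tag{2.2}$$

The residual function $f_n$ and the smallest shift $a_n$ are as follows.

| Scheme | Label | $f_n(\lambda)$ | $a_n$ | Solves |
|---|---|---|---|---|
| NSIT | N | $\Pi_n(\lambda;q)$ | $q^n$ | $n$ |
| FNSIT | F | $\Pi_n(\lambda;q)\,\Pi_n(\lambda;q^2)$ | $q^{2n}$ | $2n$ |
| DNSIT | D | $\Pi_n(\lambda;q^{8/3})^2$ | $q^{8n/3}$ | $2n$ |

The error for exact data is $e_n=f_n(T)\widehat x$. We attach the labels only when schemes are compared.

We next describe the competitors. A *shift sequence* is any sequence $\beta_1,\beta_2,\ldots$ in $\mathbb C\setminus[-1,0]$, with repetitions allowed. Real spaces are complexified, and a conjugate pair counts as two shifts. Define

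$$V_{n,k}=\Big\{\frac{P(\lambda)}{\prod_{j=1}^n(\lambda+\beta_j)}:\ \deg P\le n+k\Big\},\qquad \mathcal K_{n,k}(y^\delta)=\{g(T)A^*y^\delta:\ g\in V_{n,k}\}.$$

These spaces increase with $n$ and $k$. The space $\mathcal K_{n,k}(y^\delta)$ contains every vector obtained from $A^*y^\delta$ by one solve with each of $T+\beta_1I,\dots,T+\beta_nI$, at most $k$ products with $T$, and arbitrary linear combinations.

**Example 2.1** Let $F_n=\vartheta_n(T)A^*$, where $\vartheta_n$ is rational, has at most $\nu$ finite poles, none in $[0,1]$, and is $O(|\lambda|^{\kappa-1})$ at infinity. Then (1.2) gives $g_n\in V_{\nu n,\kappa n}$ for a suitable shift sequence. This covers every prescribed rational additional factor of bounded degree. The nonlinear methods of [8, 9] are covered as well: after $n$ solves they return an element of $\mathcal K_{n,n}(y^\delta)$.

## 3 Error estimate

**Lemma 3.1** *Let $Q=e^{-H}\in(0,1)$, $0<\lambda\le1$ and $y=\ln^+(\lambda/Q^n)$. Then*

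$$\frac{y^2}{2H}\le\ln\frac1{\Pi_n(\lambda;Q)}\le\frac{y^2}{2H}+y+\frac2{1-Q},\qquad \ln\frac1{\Pi_n(\lambda;Q)}\le\frac{\lambda Q^{-n}}{1-Q}.$$

*Proof* Write $\lambda=Q^x$ with $x\ge0$, so that $y=H(n-x)_+$. We have

$$\ln(1+Q^{x-j})=H(j-x)_++\ln(1+Q^{|j-x|}).$$

The last terms sum to at most $2/(1-Q)$. Comparison with an integral places $\sum_{j=1}^n(j-x)_+$ between $(n-x)_+^2/2$ and $(n-x)_+^2/2+(n-x)_+$. The final inequality follows from $\ln(1+t)\le t$. □

Thus each of the three schemes satisfies

$$f_{n+1}(\lambda)\le\frac{f_n(\lambda)}{1+\lambda/a_{n+1}},\qquad f_n(\lambda)\ge e^{-C\lambda/a_n},\qquad q^3a_n\le a_{n+1}\le qa_n. \tag{3.1}$$

For a source function $\varphi$, define

$$\omega_n=\sup_{0\le\lambda\le1}\sqrt\lambda\,\varphi(\lambda)f_n(\lambda),\qquad m(\delta)=\min\{n\ge0:\omega_n\le\delta\},\qquad \mathcal E(\delta)=\frac{\delta}{\sqrt{a_{m(\delta)}}}.$$

**Lemma 3.2** *The sequence $\omega_n$ decreases strictly to zero, and*

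$$\omega_n\ge c\sqrt{a_n}\,\varphi(a_n),\qquad \omega_{n+2k}\le C\max\{2^{-k},q^{k/2}\}\,\omega_n. \tag{3.2}$$

*In particular, $m(\omega_n)=n$.*

*Proof* For the first inequality, take $\lambda=a_n$ and use (3.1). If $\lambda\ge a_{n+k}$, then $f_{n+2k}(\lambda)\le2^{-k}f_n(\lambda)$. Otherwise $\sqrt\lambda\,\varphi(\lambda)\le q^{k/2}\sqrt{a_n}\,\varphi(a_n)$. This gives the second inequality. Finally, $\omega_n>0$ and

$$\omega_{n+1}\le\max\{\sqrt t\,\varphi(1),\ \omega_n/(1+t/a_{n+1})\}<\omega_n$$

for small $t>0$. □

The lower bounds use the following test problems. Under (S), there is $u_0\in X$ whose spectral measure $\mu$ with respect to $T$ has support $[0,1]$: take a vector of maximal spectral type. Let $A=UT^{1/2}$ be the polar decomposition. If $k_1,k_2\ge0$ have $\mu$-integrals at most one, then

$$\widehat x=\varphi(T)\sqrt{k_1}(T)u_0,\qquad y^\delta=A\widehat x-\delta U\sqrt{k_2}(T)u_0$$

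is an admissible pair. Since $A^*U=T^{1/2}$, every continuous $g$ satisfies

$$\|\widehat x-g(T)A^*y^\delta\|^2=\int\Big|(1-\lambda g)\varphi\sqrt{k_1}+\delta\sqrt\lambda\,g\sqrt{k_2}\Big|^2d\mu. \tag{3.3}$$

**Theorem 3.3** *Consider any of the three schemes, and let $m=m(\delta)$.*

*(a) Let $(\widehat x,y^\delta)$ be admissible. If $n\le m+K$ and $\|Ae_n\|\le K\delta$, then $\|\widehat x-x_n^\delta\|\le C_K\mathcal E(\delta)$, where $C_K$ depends only on $q$ and $K$. This applies to the a-priori choice $n=m$ with $K=1$.*

*(b) If (S) holds and $m\ge2$, some admissible pair satisfies $\|\widehat x-x_n^\delta\|\ge c\,\mathcal E(\delta)$ for all $n\ge0$.*

*Proof* (a) We use the standard spectral splitting [2, 4]. By (3.2), the spectral part of $e_n$ on $[0,a_m]$ has norm at most $\varphi(a_m)\le C\mathcal E(\delta)$. The remaining part has norm at most $\|Ae_n\|/\sqrt{a_m}\le K\mathcal E(\delta)$. Since $0\le1-f_n\le\min\{1,C\lambda/a_n\}$, the noise contributes at most

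$$\delta\sup_{\lambda>0}\frac{1-f_n(\lambda)}{\sqrt\lambda}\le\frac{C\delta}{\sqrt{a_n}}\le Cq^{-3K/2}\mathcal E(\delta).$$

(b) We have $\omega_{m-1}>\delta$, and $\varphi$ is nondecreasing and continuous at $1$. Hence $\sqrt\lambda\,\varphi f_{m-1}>\delta$ on some nondegenerate interval. Let $k_1$ be a probability density on that interval, and let $k_2$ be one on $[a_{m-1}/2,a_{m-1}]$. For $g=g_n$, both terms in (3.3) are nonnegative.

If $n\le m-2$, then on the first interval

$$\varphi f_n\ge(1+\lambda/a_{m-1})\varphi f_{m-1}\ge2\sqrt{\lambda/a_{m-1}}\,\varphi f_{m-1}>2\delta/\sqrt{a_{m-1}}.$$

If $n\ge m-1$, then $f_n\le2/3$ on the second interval, so $\sqrt\lambda\,g_n\ge1/(3\sqrt{a_{m-1}})$ there. In both cases the claim follows from $a_{m-1}\le q^{-3}a_m$. □

## 4 A-posteriori regularization parameter choice

The discrepancy principle attains the order $\mathcal E(\delta)$ without knowledge of $\varphi$.

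**Theorem 4.1** *For each of the three schemes and every admissible pair,*

$$n^*\le m(\delta)+C,\qquad\|\widehat x-x_{n^*}^\delta\|\le C\mathcal E(\delta).$$

*Proof* By (2.2), the residual $y^\delta-Ax_n^\delta$ differs from $Ae_n$ by at most $\delta$. Also $\|Ae_n\|\le\omega_n$. By (3.2), $\omega_{m(\delta)+2k}\le(\tau-1)\delta$ for some $k$ depending only on $q$ and $\tau$. Hence $n^*\le m(\delta)+2k$. Moreover $\|Ae_{n^*}\|\le(\tau+1)\delta$, so Theorem 3.3(a) applies. □

The next theorem replaces the approximate relation [1, (3.4)] by inequalities that hold for all data. Its proof does not use $\|A\|\le1$.

**Theorem 4.2** *For all data satisfying (1.1),*

$$\lceil n^*_{\rm N}/2\rceil\le n^*_{\rm F}\le\lceil3n^*_{\rm N}/5\rceil.$$

*Neither fraction can be improved, even if an additive constant is allowed.*

*Proof* By (2.2), it suffices to show that $f^{\rm N}_{2n}\le f^{\rm F}_n\le f^{\rm N}_N$ whenever $N\le5n/3$.

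Fix $\lambda$. The function $\psi(t)=\ln(1+\lambda q^{-t})$ is nonnegative, nondecreasing and convex. Let $s_1\ge\dots\ge s_{2n}$ list the numbers $1,2,\dots,n$ together with $2,4,\dots,2n$. Then $\ln(1/f_n^{\rm F})=\sum_i\psi(s_i)$. The first inequality follows from $\psi(j)\le\psi(2j-1)$.

For the second we use the Tomić–Weyl theorem [15]. It states that if the partial sums of one decreasing $N$-tuple dominate those of another, then so does its sum under every nondecreasing convex function. We must therefore check

$$s_1+\dots+s_k\ge kN-k(k-1)/2,\qquad1\le k\le N. \tag{4.1}$$

Put $i=\lceil\frac23\min\{k,n\}\rceil$. Then $i\le\min\{k,n\}$ and $k-i\le n$. The $i$ largest numbers of the second list and the $k-i$ largest of the first have sum

$$\frac{5nk}3-\frac{k(k-1)}2+\frac{(3i-2n)(2k-3i)+3i}{6}.$$

If $k\ne n$, then $3i$ lies between $2k$ and $2n$, so the last numerator is positive. If $k=n$, it equals $2n+e-e^2\ge0$, where $e=3i-2n\in\{0,1,2\}$. This proves (4.1).

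For sharpness, let $y^\delta$ be a unit eigenvector of $AA^*$ with eigenvalue $\lambda=q^{2k}$. If $\tau\delta=f_k^{\rm F}(\lambda)\le1/2$, then $n^*_{\rm F}=k$, while (3.1) gives $n^*_{\rm N}\ge2k-C$. If $\tau\delta=f_{3k}^{\rm F}(\lambda)$, then $n^*_{\rm F}=3k$. Lemma 3.1 gives $\ln(1/(\tau\delta))=\frac92hk^2+O(k)$, and then $n^*_{\rm N}=5k+O(1)$. □

All nine pairs of indices in [1, Tables 1–3] obey these bounds. Counted in solves, FNSIT is never cheaper than NSIT. The scheme (2.1) saves a quarter of the FNSIT solves.

**Theorem 4.3** *For all data satisfying (1.1), every source function and every $\delta>0$,*

$$n^*_{\rm D}\le\tfrac34n^*_{\rm F}+C,\qquad\mathcal E_{\rm D}(\delta)\le C\mathcal E_{\rm F}(\delta).$$

*Proof* We show that $f_k^{\rm D}\le f_n^{\rm F}$ on $[0,1]$ whenever $k\ge3n/4+K$, for a large $K=K(q)$. Put $z=\lambda/q^{2n}$.

Suppose $z\ge1$ and let $y=\ln z$. Since $\lambda/q^n\le\sqrt z$, Lemma 3.1 gives

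$$\ln\frac1{f_n^{\rm F}}\le\frac{y^2}{8h}+\frac{y^2}{4h}+C(y+1),\qquad\ln\frac1{f_k^{\rm D}}\ge\frac3{8h}\Big(y+\frac{8hK}3\Big)^2.$$

If $z\le1$, then (3.1) and concavity give

$$\ln\frac1{f_n^{\rm F}}\le Cz,\qquad\ln\frac1{f_k^{\rm D}}\ge\ln(1+zq^{-8K/3})\ge z\ln(1+q^{-8K/3}).$$

A large $K$ settles both cases. The bound on $n^*_{\rm D}$ follows, and so does $m_{\rm D}(\delta)\le\frac34m_{\rm F}(\delta)+C$. The latter gives $\mathcal E_{\rm D}=\delta q^{-4m_{\rm D}/3}\le C\delta q^{-m_{\rm F}}=C\mathcal E_{\rm F}$. □

## 5 A lower bound for all prescribed shifts

The proof has three steps. We first find infinitely many scales near which the available shifts are no more concentrated than geometric ones. At such a scale, potential theory bounds the decay of every stable residual function. Duality then produces one problem on which all residual functions fail together.

Put $\theta=\sqrt q$. The first lemma is a running-maximum argument in the spirit of Riesz's rising sun lemma [16].

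**Lemma 5.1** *Let $\ell_1,\ell_2,\ldots$ be nonnegative integers. There are infinitely many $p\in\mathbb N$ such that, for all real $x\in[0,p]$ and $d=p-x$,*

$$\sum\theta^{|\ell_j-p|}\le C, \tag{5.1}$$

$$\sum_{\ell_j\le p}\theta^{(x-\ell_j)_+}\le C(d+1), \tag{5.2}$$

$$\sum_{\ell_j\le p}(\ell_j-x)_+\le\frac{d^2}2+C(d+1). \tag{5.3}$$

*All sums are restricted to $j\le p+2\ln p$, and $C$ depends only on $q$.*

*Proof* Let $\rho_j$ be the least integer $u\ge1$ with $j\le u+2\ln u$, and put $t_j=\max\{\ell_j,\rho_j\}$. If $j\le p+2\ln p$, then either $\ell_j=t_j>p$ or $\ell_j\le t_j\le p$. All three summands are nondecreasing in $\ell_j$ on $[0,p]$. It therefore suffices to prove the inequalities for the $t_j$, with no restriction on $j$.

For integers $u\ge0$, set

$$N(u)=\#\{j:t_j\le u\},\qquad S(u)=\sum_j\theta^{(t_j-u)_+}=(1-\theta)\sum_{i\ge0}\theta^iN(u+i).$$

We have $N(0)=0$ and $N(u)\le u+2\ln(u+1)$, so $S(u)\le u+2\ln(u+1)+C$. Hence $u+3\ln(u+1)-S(u)$ tends to infinity, and it attains a new maximum at infinitely many $p\ge1$. For such $p$ and $0\le u<p$,

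$$S(p)-S(u)\le p-u+3\ln\frac{p+1}{u+1}\le4(p-u). \tag{5.4}$$

Every index contributes a nonnegative amount to $S(p)-S(u)$. An index with $u<t_j\le p$ contributes $1-\theta^{t_j-u}\ge1-\theta$. Consequently,

$$\#\{j:y<t_j\le p\}\le C(p-y+1)\qquad\text{for all real }y\le p. \tag{5.5}$$

Grouping the indices by $i=\lfloor(x-t_j)_+\rfloor$ bounds the sum in (5.2) by $C\sum_{i\ge0}\theta^i(d+i+2)\le C(d+1)$.

For $u=p-1$, an index with $t_j\ge p$ contributes $(1-\theta)\theta^{t_j-p}$ to (5.4). Together with (5.2) at $x=p$, this proves (5.1).

Finally, let $i=\lfloor x\rfloor$ and $k=p-i\le d+1$. We may assume $k\ge1$. Sum the first inequality in (5.4) over $u=i,\dots,p-1$. An index with $i<t_j\le p$ contributes at least $t_j-i-\theta/(1-\theta)$ on the left. On the right,

$$\sum_{u=i}^{p-1}\ln\frac{p+1}{u+1}\le\ln\frac{(k+1)^k}{k!}\le k.$$

Using (5.5), we obtain $\sum_{t_j\le p}(t_j-i)_+\le k(k+1)/2+C(k+1)$. This implies (5.3). □

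The next lemma is of Bernstein–Walsh type; see [17] for the potential theory used. It shows that poles very close to an interval on which a function stays near one do little to make the function small elsewhere.

**Lemma 5.2** *Let $0<a\le1/36$. Let $\Phi$ be rational, with $|\Phi|\le\varepsilon$ on the unit circle and $|\Phi-1|\le1/2$ on $[0,3a]$. Split its poles in the unit disc $\mathbb D$, listed with multiplicity, into two lists $Z_1,Z_2$ such that $|z|\ge6a$ on $Z_1$. Put*

$$\Lambda=\sum_{Z_1}\ln\frac1{|z|},\qquad S_1=\sum_{Z_1}a\Big(\frac1{|z|}-|z|\Big),\qquad S_2=\sum_{Z_2}\sqrt{|z|/a}.$$

*Then, with an absolute constant $C$,*

$$\ln(1/\varepsilon)\le\Lambda+C(1+S_1+S_2)\ln(1/a).$$

*Proof* We may assume $\Delta=\ln(1/\varepsilon)-\Lambda>0$. Let $\mathcal B(w)=\prod_{Z_1}(w-z)/(1-\bar zw)$. On $[0,3a]$,

$$\Big|\frac{\mathcal B'}{\mathcal B}(w)\Big|\le\sum_{Z_1}\frac{1-|z|^2}{|w-z|\,|1-\bar zw|}\le\frac{4S_1}a.$$

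Since $\ln|\mathcal B(0)|=-\Lambda$, we have $\big|\ln|\mathcal B|+\Lambda\big|\le12S_1$ on this interval.

Let $G$ be the Green function of $\widehat{\mathbb C}\setminus[0,a]$. Recall that $G(w,\infty)=\ln|t+\sqrt{t^2-1}|$ with $t=2w/a-1$. Thus $G(w,\infty)\ge1$ on $[2a,3a]$, and $G(w,\infty)\le\ln(4/a+3)\le2\ln(1/a)$ on the unit circle. The function

$$u(w)=\ln|\Phi(w)\mathcal B(w)|-\sum_{Z_2}G(w,z)+\Delta\,\frac{G(w,\infty)}{2\ln(1/a)}$$

is subharmonic in $\mathbb D\setminus[0,a]$, because the singularities at the poles cancel. On the circle, $u\le-\Lambda$. On $[0,a]$, $u\le\ln\frac32-\Lambda+12S_1$. By the maximum principle, the latter bound holds throughout. On $[2a,3a]$ we have $|\Phi|\ge1/2$, and therefore

$$\frac{\Delta}{2\ln(1/a)}\le\ln3+24S_1+\sum_{Z_2}G(w,z),\qquad2a\le w\le3a.$$

It remains to show that the mean of $G(\cdot,z)$ over $[2a,3a]$ is at most $C\sqrt{|z|/a}$. By scaling, let $a=1$. The map $\zeta(w)=\sqrt{w/(w-1)}$ takes $\widehat{\mathbb C}\setminus[0,1]$ onto the right half-plane, and $\sqrt{3/2}\le\zeta\le\sqrt2$ on $[2,3]$. For $w\in[2,3]$,

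$$G(w,z)=\ln\Big|\frac{\zeta(w)+\zeta(z)}{\zeta(w)-\zeta(z)}\Big|\le\ln\Big(1+\frac{2\min\{\zeta(w),|\zeta(z)|\}}{|\zeta(w)-\zeta(z)|}\Big).$$

If $|z|\le1/4$, then $|\zeta(z)|\le\sqrt{4|z|/3}\le1/\sqrt3$, so $G(w,z)\le4\sqrt{|z|}$. If $|z|>1/4$, use $|\zeta(w)-\zeta(z)|\ge|\zeta(w)-\operatorname{Re}\zeta(z)|$. The logarithmic singularity is integrable and $|\zeta'|$ is bounded below on $[2,3]$, so the mean is at most an absolute constant. □

**Lemma 5.3** *Let $\kappa\ge0$. There is $C_1=C_1(q,\kappa)>0$ such that, for every shift sequence, infinitely many $p$ have the following property. Let $g\in V_{n,k}$ with $n\le p+2\ln p$ and $k\le2\kappa p$, and let $b=q^{p-d}\in[q^p,1/2]$. If $|\lambda g(\lambda)|\le1/2$ on $[0,q^p/3]$, then*

$$\max_{b\le\lambda\le1}|1-\lambda g(\lambda)|\ge q^{d^2/2+C_1(d+1)}.$$

*Proof* Use the coordinate $\xi=\lambda/(1-\lambda)$. Define the *level* of a point outside $[0,1]$ as the least integer $\ell\ge0$ with $q^\ell\le|\xi|$. Apply Lemma 5.1 to the levels of the points $-\beta_j$. Fix one of the resulting $p$, and put $x=p-d$.

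The function $r=1-\lambda g$ may also have a pole at infinity, of order at most $2\kappa p+1$. There $\xi=-1$, so its level is zero. It adds at most $(2\kappa p+1)\theta^p\le C$ to (5.1), at most $(2\kappa(x+d)+1)\theta^x\le C(d+1)$ to (5.2), and nothing to (5.3). Thus these inequalities hold for the list of all poles of $r$.

Put $B=b/(1-b)\in[b,2b]$ and $a=q^p/(36B)\le1/36$. The substitution

$$\xi=\frac{4Bw}{(1+w)^2}$$

defines a conformal map $w\mapsto\lambda$ of $\mathbb D$ onto $\widehat{\mathbb C}\setminus[b,1]$. It sends the unit circle onto $[b,1]$ and $[0,3a]$ into $[0,q^p/3]$. We apply Lemma 5.2 to $\Phi(w)=r(\lambda(w))$ with $\varepsilon=\max_{[b,1]}|r|$. Let $Z_1$ consist of the poles of level at most $p$.

Consider a pole $z$ of $\Phi$, of level $\ell$, and put $v=B/|\xi|$. From $1-|z|\le|1+z|\le2$ we get

$$|z|\le1/v,\qquad\big(|z|^{-1/2}-|z|^{1/2}\big)^2\le4v. \tag{5.6}$$

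The second inequality implies

$$\frac1{|z|}\le4v+2,\qquad\ln\frac1{|z|}\le2\sqrt v,\qquad\frac1{|z|}-|z|\le4(v+\sqrt v).$$

If $\ell\le p$, then $v\le2q^{x-\ell}$ and $av\le q^{p-\ell}/36$. These bounds give

$$|z|\ge6a,\qquad\ln\frac1{|z|}\le h(\ell-x)_++3\theta^{(x-\ell)_+},\qquad a\Big(\frac1{|z|}-|z|\Big)\le\theta^{p-\ell}.$$

If $\ell>p$, then $|\xi|<q^{\ell-1}$, and (5.6) gives $\sqrt{|z|/a}\le6\theta^{\ell-p-1}$.

By (5.1)–(5.3), $S_1+S_2\le C$ and $\Lambda\le hd^2/2+C(d+1)$. Also $\ln(1/a)\le hd+\ln72$. Lemma 5.2 now gives $\ln(1/\varepsilon)\le hd^2/2+C(d+1)$. □

By Theorem 4.1, NSIT reaches the error $C\mathcal E_{\rm N}(\delta)$ with at most $m_{\rm N}(\delta)+C$ solves. Our main result is the matching lower bound.

**Theorem 5.4** *Assume (S) and let $\kappa\ge0$. There is $c=c(q,\kappa)>0$ such that every shift sequence admits an infinite set $\mathcal M\subset\mathbb N$ with the following property.*

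*Let $\varphi$ be a source function, and let $\delta>0$ satisfy $m:=m_{\rm N}(\delta)\in\mathcal M$ and $q^m\le\varphi(1/2)/\varphi(1)$. Then there is an admissible pair such that*

$$\|\widehat x-g(T)A^*y^\delta\|\ge c\,\mathcal E_{\rm N}(\delta)$$

*simultaneously for*

*(i) all $g\in V_{n,k}$ with $n\le m+\ln m$ and $k\le\kappa m$;*

*(ii) all $g\in C[0,1]$ with $|1-\lambda g|\le1/2$ on $[q^m,1]$.*

For each $\varphi$, the hypotheses hold at $\delta=\omega_m^{\rm N}$ for all large $m\in\mathcal M$, and these noise levels tend to zero.

*Proof* Fix an integer $K\ge C_1+5$ with $q^K\le1/6$. Let $\mathcal M$ consist of the numbers $m=p+K+1$, where $p$ comes from Lemma 5.3 and is so large that

$$m\le2p,\qquad m+\ln m\le p+2\ln p,\qquad q^{p/2}\le1/2.$$

Since $\mathcal E_{\rm N}(\delta)=\delta q^{-m/2}$, it suffices to bound the error below by $c\delta q^{-p/2}$.

*Step 1: the spectral interval of the solution.* As $\omega^{\rm N}_{m-1}>\delta$, there is $\lambda_*\in(0,1]$ with

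$$\sqrt{\lambda_*}\,\varphi(\lambda_*)\,\Pi_{p+K}(\lambda_*;q)>\delta.$$

Let $b=q^{p-d}$ be the point of $[q^p,1/2]$ nearest to $\lambda_*$, and put $\varepsilon=q^{d^2/2+C_1(d+1)}$. We claim that

$$\varepsilon\varphi(b)\ge q^{C_1}\delta q^{-p/2}. \tag{5.7}$$

If $\lambda_*<q^p$, then $d=0$ and $\varphi(b)\ge\varphi(\lambda_*)>\delta q^{-p/2}$, which gives (5.7).

Otherwise $\lambda_*\ge b$. Lemma 3.1 gives $\Pi_{p+K}(\lambda_*;q)\le q^{(d+K)^2/2}$, and it follows that

$$\varphi(b)\ge\delta q^{-p/2}\,q^{5d-(d+K)^2/2}.$$

Indeed, for $\lambda_*=b$ we use $b^{-1/2}=q^{-p/2+d/2}$. For $\lambda_*>1/2$ we use $\varphi(b)\ge q^m\varphi(\lambda_*)$ and $m+p/2\le5d$, which holds because $d\ge p/2$ in this case. Hence

$$\varepsilon\varphi(b)\ge\delta q^{-p/2}\,q^{(C_1+5-K)d+C_1-K^2/2},$$

and (5.7) follows from the choice of $K$.

*Step 2: one weight for all filters.* Let $I_0=[0,q^p/3]$ and $I_1=[b,1]$. Let $V$ be the largest space allowed in (i). For $g\in V$ define

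$$W_g=2\lambda g\ \text{ on }I_0,\qquad W_g=(1-\lambda g)/\varepsilon\ \text{ on }I_1.$$

By Lemma 5.3 and the full support of $\mu$, each $W_g$ has norm at least one in $L^\infty(I_0\cup I_1,\mu)$. So $W_0$ has distance at least one from the subspace $Z=\{W_g-W_0:g\in V\}$.

This subspace is finite-dimensional, hence weak-\* closed. Therefore $L^\infty/Z$ is the dual of the annihilator of $Z$ in $L^1$. There is thus $\chi\in L^1(I_0\cup I_1,\mu)$ with $\|\chi\|_1\le1$ and $|\int W_g\chi\,d\mu|\ge1/2$ for all $g\in V$. By the Cauchy–Schwarz inequality,

$$\int|W_g|^2|\chi|\,d\mu\ge\frac14\qquad\text{for all }g\in V. \tag{5.8}$$

*Step 3: the test problem.* Let $k_0$ be a probability density on $[q^p/6,q^p/3]$ with respect to $\mu$. In (3.3) take

$$k_1=|\chi|\mathbf 1_{I_1},\qquad k_2=\tfrac12(|\chi|\mathbf 1_{I_0}+k_0).$$

The supports are disjoint, and $\lambda|g|^2\ge3q^{-p}|\lambda g|^2$ on $I_0$. In case (i), the squared error is therefore at least

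$$\varepsilon^2\varphi(b)^2\int_{I_1}|W_g|^2|\chi|\,d\mu+\frac{3\delta^2}{8q^p}\int_{I_0}|W_g|^2|\chi|\,d\mu.$$

By (5.7) and (5.8), this is at least $c\delta^2q^{-p}$. In case (ii), $|\lambda g|\ge1/2$ on the support of $k_0$, because $q^m\le q^p/6$. The squared error is then at least $3\delta^2/(8q^p)$. □

For linear iterations, the bound on the number of solves can be replaced by an assumption on the speed of convergence.

**Corollary 5.5** *Assume (S). Let $x_n^\delta=g_n(T)A^*y^\delta$ with fixed $g_n\in V_{\nu n,\kappa n}$, where $\nu\ge1$ and $\kappa\ge0$ are integers. Suppose that for one $s_0>0$,*

$$\sup_{0\le\lambda\le1}\lambda^{s_0}|1-\lambda g_n(\lambda)|=O(q^{\nu ns_0}). \tag{5.9}$$

*Then, for every source function,*

$$\limsup_{\delta\to0}\ \frac1{\mathcal E_{\rm N}(\delta)}\ \sup_{(\widehat x,y^\delta)\ \mathrm{admissible}}\ \inf_{n\ge0}\|\widehat x-x_n^\delta\|\ \ge\ c(q,\kappa)>0.$$

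*Proof* Apply Theorem 5.4 with $2\kappa$ in place of $\kappa$, at $\delta=\omega_m^{\rm N}$ for large $m\in\mathcal M$. If $\nu n\le m+\ln m$, then $g_n$ falls under (i). Otherwise (5.9) gives $|1-\lambda g_n|=O(q^{s_0\ln m})$ on $[q^m,1]$, so $g_n$ falls under (ii). □

Condition (5.9) says that the exact-data error decays geometrically on one Hölder set. For $\nu=2$, it is the rate proved for FNSIT in [1, Theorem 3.2].

## 6 Examples

**Example 6.1** (Hölder smoothness) Let $\varphi(\lambda)=\rho\lambda^s$ with $\rho,s>0$, and put $\sigma=s+1/2$. Let $H=h$, $2h$ and $4h/3$ for NSIT, FNSIT and DNSIT, respectively.

With $y=\ln^+(\lambda/a_n)$, Lemma 3.1 gives $\ln(1/f_n)\ge y^2/(2H)$. It gives the reverse inequality up to $C(y+1)$, provided $\lambda\le q^n$ in the case of FNSIT. The maximum of $\sigma y-y^2/(2H)$ is at $y=H\sigma$, and the corresponding $\lambda$ lies in the permitted range for large $n$. Hence

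$$\omega_n=\rho\,a_n^\sigma\exp\big(H\sigma^2/2+O(\sigma)\big).$$

From $\omega_m\le\delta<\omega_{m-1}$ we obtain $a_m\asymp(\delta/\rho)^{1/\sigma}e^{-H\sigma/2}$. Write $e_{\rm opt}=\rho^{1/(2s+1)}\delta^{2s/(2s+1)}$ for the optimal error bound [2]. Once $\delta/\rho$ is below a threshold depending on $s$ and $q$,

$$\mathcal E_{\rm N}\asymp q^{-s/4}e_{\rm opt},\qquad\mathcal E_{\rm F}\asymp q^{-s/2}e_{\rm opt},\qquad\mathcal E_{\rm D}\asymp q^{-s/3}e_{\rm opt},$$

with constants independent of $s$ and $\rho$.

So under (S) and for large $s$, DNSIT has a smaller worst-case error than FNSIT, besides the saving in Theorem 4.3. By Corollary 5.5, every iteration considered there has an asymptotic error constant of at least $cq^{-s/4}$, whatever its stopping rule. At the speed and cost of FNSIT ($\nu=2$), the constant $q^{-s/2}$ can thus be lowered to its square root and no further. This is attained by counting two NSIT steps as one.

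**Example 6.2** (Beyond Hölder smoothness) Suppose $\varphi(\lambda)=o(\varphi(2\lambda))$ as $\lambda\to0$. An instance is $\varphi(\lambda)=\exp(-|\ln\lambda|^t)$ with $t>1$. Fix $K>1$ and put $\lambda_0=Kq^m$, where $m=m_{\rm N}(\delta)$. For small $\delta$, (3.1) gives

$$\delta\ge\omega_m^{\rm N}\ge e^{-2CK}\sqrt{\lambda_0}\,\varphi(2\lambda_0).$$

Spectral cut-off at $\lambda_0$ therefore has error at most

$$\varphi(\lambda_0)+\delta/\sqrt{\lambda_0}=(1+o(1))K^{-1/2}\mathcal E_{\rm N}(\delta).$$

Since $K$ is arbitrary, the best possible worst-case error is $o(\mathcal E_{\rm N}(\delta))$. Under (S), no iteration covered by Corollary 5.5 is order optimal on $M_\varphi$.

**Example 6.3** (Band-limited solutions) Let $\varphi=\mathbf 1_{[b,1]}$ with $0<b\le1/2$, and put $L=\ln(1/\delta)$. Constants may now depend on $b$. We have $\sqrt b\,f_n(b)\le\omega_n\le f_n(b)$, and Lemma 3.1 gives $\ln(1/\Pi_n(b;e^{-H}))=Hn^2/2+O(n)$. Solving for $m(\delta)$ gives the following values, each up to $O(1)$.

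| Scheme | $m(\delta)$ | Solves | $\ln(\mathcal E(\delta)/\delta)$ |
|---|---|---|---|
| NSIT | $\sqrt{2L/h}$ | $\sqrt{2L/h}$ | $\sqrt{hL/2}$ |
| FNSIT | $\sqrt{2L/(3h)}$ | $\sqrt{8L/(3h)}$ | $\sqrt{2hL/3}$ |
| DNSIT | $\sqrt{3L/(8h)}$ | $\sqrt{3L/(2h)}$ | $\sqrt{2hL/3}$ |

For each fixed nonzero $\widehat x\in M_\varphi$, the stopping index is $m(\delta)+O(1)$. This follows from Theorem 4.1 and the bound $\|f_n(AA^*)y^\delta\|\ge f_n(1)\|y^\delta\|$.

The product of the last two columns is asymptotically $L$ for NSIT and DNSIT, and $4L/3$ for FNSIT. The next result shows that $L$ is the limit for methods of comparable cost.

**Corollary 6.4** *Assume (S), let $\varphi$ be as in Example 6.3, and fix a shift sequence and $\gamma>0$. Suppose that for every admissible pair a method returns an element of $\mathcal K_{n(\delta),k(\delta)}(y^\delta)$, where $n(\delta)\le(\gamma+o(1))\sqrt L$ and $k(\delta)=O(\sqrt L)$. Then its worst-case error $\operatorname{err}(\delta)$ satisfies*

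$$\limsup_{\delta\to0}\frac{\ln(\operatorname{err}(\delta)/\delta)}{\sqrt L}\ge\frac1\gamma.$$

*In particular, if the method uses at most a fixed fraction smaller than $3/4$ of the FNSIT solves, then $\operatorname{err}(\delta)/\mathcal E_{\rm F}(\delta)$ is unbounded as $\delta\to0$.*

*Proof* Let $\gamma'>\gamma$ and consider NSIT with ratio $q'=\exp(-2/\gamma'^2)$. By Example 6.3, it has $m(\delta)=\gamma'\sqrt L+O(1)$ and $\ln(\mathcal E(\delta)/\delta)=\sqrt L/\gamma'+O(1)$. Theorem 5.4(i), with $q'$ and a large $\kappa$, shows that the upper limit is at least $1/\gamma'$. Now let $\gamma'\downarrow\gamma$. For the last assertion, note that $\gamma<\frac34\sqrt{8/(3h)}$ means $1/\gamma>\sqrt{2h/3}$. □

**Remark 6.5** Theorem 5.4 cannot hold for all large $m$. Take integers with $n_i/n_{i-1}\to\infty$, and let $\beta_j=q^{3n_i/4}$ for $n_{i-1}<j\le n_i$. In Example 6.3 put $\delta=\omega_{n_i}^{\rm N}=q^{(1/2+o(1))n_i^2}$. Iterated Tikhonov regularization with the $i$-th block of shifts has error at most

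$$(q^{3n_i/4}/b)^{n_i-n_{i-1}}+\delta\sqrt{n_i}\,q^{-3n_i/8}=o(\delta q^{-n_i/2}).$$

A shift sequence can thus beat NSIT at selected noise levels. The theorem shows that it cannot do so, beyond a constant factor, at all small ones.

## 7 Conclusion

For operators satisfying (S), no prescribed shift sequence improves the worst-case order of geometric NSIT at equal cost, on any source set. This remains true with proportionally many operator products and data-dependent coefficients. In this setting the question in [1] has a sharp answer. The factor (2.1) saves a quarter of the FNSIT iterations, needs one factorization per step and keeps the order of the error on every source set. Saving a larger fraction of the solves worsens that order for band-limited solutions.

The lower bound does not cover shifts chosen from the data, as in [18], or a fixed compact operator. We have not tried to optimize the constants $c$ and $C$.
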